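\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\dbl}{d_{\mathrm{BL}}}
\newcommand{\dbar}{\bar\partial}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{\bf Minimax rates for dose--response curves with a binary instrument from an auxiliary population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equi-confounding assumptions allow an instrumental variable in one population to correct for unmeasured confounding in another. We ask how accurately a binary instrument of this kind determines a nonparametric dose--response curve, and how the answer depends on the amount of confounding information that is transported. In our model the instrument shifts the dose by a constant, and the confounder enters the outcome additively, together with independent symmetric noise whose law may vary with the dose. The treatment density given the confounder is an unknown baseline times an entire function of Gaussian growth. No parametric form is imposed on the confounder. Suppose that the first $m$ mixed cumulants of the treatment and the baseline potential outcome agree between the populations; $m=1$ is the covariance assumption of Li, Liu, Ding and Geng. For Lipschitz curves, under Gaussian-type bounds on the densities and on the noise characteristic functions, and without covariates, we prove that the minimax rate in the target population is exactly $(\log n)^{-m/2}$. One transported covariance is thus enough for uniformly consistent estimation of the whole curve, and each further cumulant gains a factor $(\log n)^{1/2}$. When all mixed cumulants agree, the rate is $\exp\{-\Theta(\sqrt{\log n})\}$, which is also the rate in the population that has the instrument.
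\end{abstract}

\section{Introduction}\label{sec:intro}

An instrumental variable (IV) is often available in some population other than the one under study. A tobacco tax, for example, may change cigarette consumption in one region, while the region of interest has had no comparable policy. The effect of smoking can differ between the regions, so the IV estimate cannot simply be carried over. What may be similar is the way in which unmeasured traits confound smoking and health. Policy questions then concern a whole curve, namely the mean outcome at each level of consumption, whereas the tax offers a single binary contrast in a different population.

Most methods for combining populations transport conditional treatment effects; see \citet{colnet} for a review. \citet{wang26} transfer information on the first stage to a target population in which the IV is also measured. \citet{lldg}, whose work is our starting point, transport the confounding itself. For a binary treatment $X$, they assume that the covariance between $X$ and the baseline potential outcome is the same in the two populations, recover this covariance from an auxiliary IV, and subtract it in the target population. The assumption is related to those used with negative control outcomes and difference-in-differences \citep{sofer}. They treat continuous treatments under linear structural equations and name the extension to continuous variables as a direction for further work. A difficulty is apparent at once: the covariance is one number, and the confounding bias of a regression curve is a function.

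A second line of work concerns continuous treatments with an IV in the population of interest. Nonparametric IV regression and its minimax theory rest on completeness conditions that a binary IV cannot satisfy \citep{np,hh,cr}; see \citet{czc} for a recent approach to average dose--response functions. In triangular models a binary IV can suffice when the two first-stage distribution functions cross \citep{torg,df}, but an IV that shifts the dose by a constant produces no crossing. Without any IV, heteroskedasticity, higher moments or distributional shifts carry information on linear effects \citep{lewbel,lsz,tz}. \citet{lsp} study nonlinear effects when the errors are jointly normal, so that the dependence between the errors is linear. \citet{sh} identify a nonparametric regression under measurement error without side information. We know of no earlier rate theory for a nonparametric curve in a confounded population whose only IV lies elsewhere.

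In this paper we give such a theory. We work with three structural conditions, stated in Section~\ref{sec:id}. The confounder enters the outcome additively, and the remaining noise is symmetric and independent of it. The IV shifts the dose by a constant. The odds ratio between dose and confounder is smooth in the dose, as it is in a generalized linear model with an unspecified baseline density and a sub-Gaussian natural parameter. The confounding bias may be nonlinear, and the two dose--response curves need not be related. We introduce equi-confounding of order $m$, which equates $m$ mixed cumulants between the populations. Under the regularity conditions of Section~\ref{sec:rate}, the minimax risk with $n$ observations from each population has the following order:
\begin{center}
\begin{tabular}{lc}
\toprule
Transported information & Minimax rate for the target curve\\
\midrule
None ($m=0$) & $1$\\
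The covariance ($m=1$) & $(\log n)^{-1/2}$\\
The first $m$ mixed cumulants & $(\log n)^{-m/2}$\\
All mixed cumulants ($m=\infty$) & $\exp\{-\Theta(\sqrt{\log n})\}$\\
\bottomrule
\end{tabular}
\end{center}
The upper bounds show that one borrowed number and a binary IV determine an infinite-dimensional parameter, uniformly over the model. The lower bounds show that the price of transporting only finitely many cumulants cannot be avoided, even by an analyst who knows the auxiliary population completely.

Several ideas in the proofs are classical. Removing symmetric noise through the phase of a characteristic function is the device of \citet{dh}. The use of Hadamard's factorization follows the proof of Cram\'er's decomposition theorem \citep{cramer}, whose stability was studied by \citet{sapogov}. Logarithmic rates are familiar from normal deconvolution \citep{ch}, and the passage from a modulus of continuity to a rate is in the spirit of \citet{dl}. The main new step is a sharp stability estimate. We show that the difference of two curves that fit nearly the same data is close to a meromorphic function, and that its poles are almost invisible from the real line.

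Section~\ref{sec:id} sets out the model and the identification result. Section~\ref{sec:rate} gives the estimator and the minimax rates, and Section~\ref{sec:disc} discusses their limits. The proofs are in the supplementary material at the end of the paper.

\section{Notation, assumptions, and identification}\label{sec:id}

Let $R=0$ indicate the target population and $R=1$ the auxiliary population. We observe a real dose $X$ and a real outcome $Y$ in both, and a binary IV $Z$ when $R=1$. The unmeasured confounder $U$ takes values in an arbitrary measurable space. Let $Y_x$ be the potential outcome at dose $x$, with $Y=Y_X$. The dose--response curves are
\[
g_r(x)=E(Y_x\mid R=r),\qquad r=0,1,
\]
and the parameter of interest is $g_0$. We suppress measured covariates; the results of this section can be applied within their strata. Throughout, $Y$ and $g_R(X)$ have finite variances and $X$ has moments of all orders. A \emph{structure} is a joint law of all observed and unobserved variables in each population. When two structures are compared, a tilde marks the second. Table~\ref{tab} collects the notation.

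\begin{table}[t]
\centering
\caption{Main notation. Expectations are taken in population $r$.}\label{tab}
\medskip
\begin{tabular}{cll}
\toprule
Notation & Definition & Description\\
\midrule
$W$ & $X$ if $R=0$; $X-\delta Z$ if $R=1$ & Dose net of the IV\\
$f_r(w)$ & & Density of $W$\\
$\|h\|_r$ & $(\int h^2f_r)^{1/2}$ & Loss in population $r$\\
$\chi_r(x,s)$ & $E\exp(is\varepsilon_x)$ & Characteristic function of the noise\\
$F_r(z,s)$ & $E\{k_r(z,U)\exp(is\zeta)\}$ & Transform of the confounding\\
$M_r(t)$, $N_r(t)$ & $E(\zeta e^{tW})$, $E(e^{tW})$ & Moment series\\
$\kappa_{r,j}$ & $M_r(t)/N_r(t)=\sum_j\kappa_{r,j}t^j/j!$ & Mixed cumulants\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Preliminary assumptions}

\begin{assumption}[Outcome]\label{a:out}
$Y_x=g_R(x)+\zeta+\varepsilon_x$, where $\zeta$ is a square-integrable function of $(U,R)$ with $E(\zeta\mid R)=0$. In each population the measurable process $(\varepsilon_x)$ is independent of the confounder, dose and IV jointly, and each $\varepsilon_x$ is integrable and symmetric about zero.
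\end{assumption}

Assumption~\ref{a:out} is a distributional strengthening of the no-interaction condition of \citet{wt} and \citet{lldg}. The law of $\varepsilon_x$ may depend on $x$ and $R$ in any way. Individual effects may therefore be heterogeneous, ranks need not be preserved, and the conditional variance of $Y$ by itself does not reveal the confounding.

\begin{assumption}[Auxiliary IV]\label{a:iv}
In the auxiliary population, $X=W+\delta Z$ for an unknown constant $\delta\ne0$, where $Z\in\{0,1\}$ is nondegenerate and independent of $(U,W)$.
\end{assumption}

This is the additive first stage of \citet{npv} with a binary IV. We put $W=X$ in the target population. By \emph{group $0$} we mean the target population, and by \emph{group $1$} the auxiliary units with $Z=0$. In both groups $X=W$. Assumptions~\ref{a:out} and~\ref{a:iv} give
\begin{equation}\label{e:shift}
E(Y\mid W=w,Z=1,R=1)-E(Y\mid W=w,Z=0,R=1)=g_1(w+\delta)-g_1(w).
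\end{equation}
This equation determines $g_1$ only up to a function of period $\delta$.

\begin{assumption}[Smooth odds ratio]\label{a:or}
In population $r$, the density of $W$ given $U$ is $b_r(w)k_r(w,U)$. Here $b_r\ge0$ is measurable, and $k_r$ is jointly measurable, entire in its first argument, and nonnegative on the real line. For a given $\alpha>0$ and some $K<\infty$,
\[
E\{|k_r(z,U)|\mid R=r\}\le\exp\{K(1+|z|^\alpha)\},\qquad z\in\mathbb C .
\]
\end{assumption}

Both $b_r$ and $k_r$ are unknown. The baseline $b_r$ cancels from the odds ratio between dose and confounder, so the observed dose density need not be smooth.

\begin{example}\label{ex:treat}
Assumption~\ref{a:or} holds with $\alpha=2$ in each of the following models.

(i) The density of $W$ given $U$ is $b(w)\exp\{\theta w-c(\theta)\}$, where $b$ is a probability density with a finite mean $\mu$, $c(\theta)$ is the normalizing constant, and $\theta=\theta(U)$ is sub-Gaussian. This is the generalized linear model with unspecified baseline of \citet{rg}. It includes gamma doses and doses confined to an interval. Jensen's inequality gives $c(\theta)\ge\theta\mu$, and hence $|k(z,U)|\le\exp\{|\theta|(|z|+|\mu|)\}$.

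(ii) $W=A+\sigma G$, where $A$ is any function of $U$, $\sigma>0$, and $G$ is standard normal and independent of $U$. Here $b=1$ and $|k(z,U)|\le\sigma^{-1}\exp\{|z|^2/(2\sigma^2)\}$.
\end{example}

\subsection{Identification within one population}

The following condition on the observed law is needed only in a boundary case:
\begin{equation}\label{e:band}
E(e^{isY}\mid W)\text{ is not almost surely zero, for an unbounded set of }s\in\mathbb R.
\end{equation}
It holds if $|Y|$ has a finite exponential moment, because $Ee^{isY}$ is then real analytic in $s$.

\begin{lemma}\label{l:one}
Suppose that two structures satisfy Assumptions~\ref{a:out}--\ref{a:or} and give the same law of $(W,Y)$ in group $r$. Then $g_r-\tilde g_r$ agrees almost everywhere on $\{f_r>0\}$ with a polynomial of degree at most $\alpha$. If \eqref{e:band} holds in that group, the degree is less than $\alpha$.
\end{lemma}

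The lemma does not say that the confounding bias is a polynomial. In Example~\ref{ex:treat}(ii) with $\sigma=1$ and $\zeta=A$ uniform on $\{-1,1\}$, the bias is $E(\zeta\mid W)=\tanh W$. The lemma says that the data determine the bias apart from a polynomial. Symmetry matters here. If the noise were only required to have mean zero, the same law of $(W,Y)$ could be reproduced with $\zeta=0$ and the regression function as the causal curve.

\subsection{Identification under equi-confounding}

Define $\kappa_{r,j}$ as in Table~\ref{tab}, reading $M_r$ and $N_r$ as formal power series if necessary. The ratio $M_r/N_r$ is unchanged when $W$ is replaced by $X$, because $Z$ is independent of $(U,W)$. We have $\kappa_{r,0}=0$. For $j\ge1$, $\kappa_{r,j}$ is the joint cumulant of $Y_0$ and $j$ copies of $X$ in population $r$. In particular, $\kappa_{r,1}=\cov(X,Y_0\mid R=r)$.

\begin{assumption}[Equi-confounding of order $m$]\label{a:eq}
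For a given $m\in\{0,1,\ldots,\infty\}$, $\kappa_{0,j}=\kappa_{1,j}$ for all integers $0\le j\le m$.
\end{assumption}

Order $0$ is no restriction, and order $1$ is the assumption of \citet{lldg}. The next example extends their sufficient condition to higher orders.

\begin{example}\label{ex:eq}
Suppose that $U$ has the same law in both populations and that $\zeta$ does not depend on $R$. Suppose also that each of the first $m$ conditional cumulants of $W$ given $U$ differs between the populations by a constant. Then $E(e^{tW}\mid U,R=0)=c(t)E(e^{tW}\mid U,R=1)$ through order $t^m$, for a nonrandom series $c(t)$. This factor cancels from $M_0/N_0$, so Assumption~\ref{a:eq} holds. Thus order $1$ follows if $U$ and $R$ do not interact in the mean dose, and order $2$ if they do not interact in its variance either. Order $\infty$ holds if $W$ is a common function of $U$ plus independent noise specific to each population.
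\end{example}

\begin{theorem}\label{t:id}
Suppose that Assumptions~\ref{a:out}--\ref{a:eq} hold and that $\{w:f_1(w)f_1(w+\delta)>0\}$ has positive Lebesgue measure. Then $g_0$ is identified almost everywhere on $\{f_0>0\}$ if either $m+1>\alpha$, or $m+1=\alpha$ and \eqref{e:band} holds in the target population.
\end{theorem}

\subsection{Comparison}

Take $\alpha=2$ and $m=1$, and suppose that \eqref{e:band} holds in the target population. By Lemma~\ref{l:one}, the target data determine a curve $g_0^\circ$ such that $g_0(x)=g_0^\circ(x)+a+\beta x$ for unknown $a$ and $\beta$. The auxiliary data determine $\kappa_{1,1}$, so
\[
\beta=\frac{\cov\{X,Y-g_0^\circ(X)\mid R=0\}-\kappa_{1,1}}{\var(X\mid R=0)},
\]
and $a$ follows from $E(\zeta\mid R=0)=0$. This is the correction of \citet{lldg}, applied to the adjusted outcome $Y-g_0^\circ(X)$. Their covariance is all that identification needs from the auxiliary population. Higher orders of equi-confounding then add nothing to identification, but we show next that each of them changes the rate of estimation.

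\section{Minimax estimation}\label{sec:rate}

We observe independent random samples of size $n$ from the two populations. For uniform results we take $\alpha=2$ and fix the constants of the model.

\begin{assumption}[Regularity]\label{a:reg}
For a given $K\ge2$, we have $1/K\le|\delta|\le K$, and each value of $Z$ has probability at least $1/K$. For $r=0,1$, all real $x,s$, all $t\ge0$ and all $z\in\mathbb C$:
\begin{itemize}
\item[(i)] $g_r$ is $K$-Lipschitz and $|g_r(0)|\le K$;
\item[(ii)] $\exp\{-K(1+x^2)\}\le f_r(x)\le K\exp(-x^2/K)$;
\item[(iii)] $E\{|k_r(z,U)|e^{t|\zeta|}\mid R=r\}\le\exp\{K(1+|z|^2+t^2)\}$ and $F_r(x,0)\ge\exp\{-K(1+x^2)\}$;
\item[(iv)] $E(\zeta^2\mid R=r)\le K$ and $\chi_r(x,s)\ge\exp(-Ks^2)$.
\end{itemize}
\end{assumption}

For a suitable $K$, condition (iii) holds in both parts of Example~\ref{ex:treat} when $\zeta$ is sub-Gaussian, the baseline is bounded and (ii) holds. By Jensen's inequality, the bound on $\chi_r$ holds for every normal scale mixture with variance at most $2K$. This covers zero, normal, Laplace and finite-variance Student noise. Neither $f_r(x)$ nor the law of $\varepsilon_x$ has to be continuous in $x$.

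Let $\calM_m$ be the class of structures that satisfy Assumptions~\ref{a:out}--\ref{a:reg} with $\alpha=2$ and order $m$.

\subsection{A stability bound and an estimator}

For two probability measures, let $\dbl$ be the largest difference between their expectations of a $1$-Lipschitz function bounded by one. The observed law $P$ of a structure consists of the law of $(X,Y)$ given $R=0$ and the law of $(Z,X,Y)$ given $R=1$. We write $\dbl(P,\tilde P)$ for the sum of the two distances.

\begin{theorem}\label{t:stab}
Suppose that two structures in $\calM_m$ satisfy $\dbl(P,\tilde P)\le\eta$, where $0<\eta\le1/2$. Then
\[
\|g_1-\tilde g_1\|_1\le C\exp\{-c\sqrt{\log(1/\eta)}\}
\]
and
\[
\|g_0-\tilde g_0\|_0\le
\begin{cases}
C\{\log(1/\eta)\}^{-m/2},&m<\infty,\\
C\exp\{-c\sqrt{\log(1/\eta)}\},&m=\infty.
\end{cases}
\]
The positive constants $c$ and $C$ depend only on $K$ and $m$.
\end{theorem}

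Theorem~\ref{t:stab} suggests a minimum distance estimator. Fix a sequence of structures in $\calM_m$ whose observed laws are $\dbl$-dense among those of $\calM_m$. Such a sequence exists because $\dbl$ is a separable metric. Let $P_n$ be the pair of empirical laws. Choose the first structure in the sequence whose distance from $P_n$ is within $1/n$ of the infimum, and call its curves $(\hat g_0,\hat g_1)$.

\subsection{Minimax rates}

Define the minimax risk for $g_r$ by
\[
\mathcal R_{n,r}(m)=\inf_{\hat g}\ \sup_{\calM_m}\ E\|\hat g-g_r\|_r ,
\]
where the infimum is over all estimators based on the two samples.

\begin{theorem}\label{t:rate}
There is an absolute constant $K_0$ such that the following statements hold for $K\ge K_0$ and all large $n$, with positive constants $c,C$ depending only on $K$ and $m$.
\begin{itemize}
\item[(i)] If $m<\infty$, then
\[
c(\log n)^{-m/2}\le\mathcal R_{n,0}(m)\le C(\log n)^{-m/2}.
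\]
\item[(ii)] For $m=\infty$,
\[
\exp(-C\sqrt{\log n})\le\mathcal R_{n,0}(\infty)\le\exp(-c\sqrt{\log n}).
\]
\item[(iii)] For every $m$, the auxiliary risk $\mathcal R_{n,1}(m)$ satisfies the bounds in (ii).
\end{itemize}
The minimum distance estimator attains all the upper bounds. The lower bounds already hold in the submodel of Example~\ref{ex:treat}(ii) with $\sigma=\delta=1$ and standard normal $\varepsilon_x$. The lower bound in (i) holds even if the auxiliary structure is known.
\end{theorem}

The rates can be explained with the scale $T\asymp\sqrt{\log n}$, which is the range of doses and of outcome frequencies that the sample reaches. Within one population, the proof shows that two curves fitting the data differ essentially by an analytic function of size $T$ on a disc of radius $T$. Its $j$th Taylor coefficient is therefore $O(T^{1-j})$. Equi-confounding of order $m$ controls the polynomial part of degree $m$, and the first uncontrolled coefficient has order $T^{-m}$. When $m=\infty$, the remaining obstacle is the periodic ambiguity in \eqref{e:shift}. A periodic function that stays of moderate size up to height $T$ in the complex plane has amplitude $e^{-cT}$ on the real line.

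\begin{remark}
Parts (ii) and (iii) compare a borrowed IV with an IV in the population itself. Under equi-confounding of all orders, the two risks have logarithms of the same order. Under any finite order, the target risk is larger by a factor that exceeds every power of $\log n$, and a larger auxiliary sample or a better auxiliary IV cannot improve the target rate.
\end{remark}

\section{Discussion}\label{sec:disc}

In the model studied here, a binary auxiliary IV and one transported covariance recover a nonparametric dose--response curve. We have determined the order of the best possible error for every finite order of equi-confounding, and the order of its logarithm for infinite order. Assumptions that are redundant for identification turn out to govern the attainable precision.

The results have several limits. Assumption~\ref{a:out} restricts the whole conditional law of the outcome and is not suited to binary outcomes. The rates are proved without covariates and for doses with Gaussian-type tails, although Theorem~\ref{t:id} also covers bounded doses. The estimator uses $K$ and $m$, and we do not give an efficient algorithm for it. The constants in the exponents of Theorem~\ref{t:rate}(ii) are not matched. Finally, the rates are slow, so accurate estimation at moderate sample sizes will need further restrictions or a richer IV together with a stronger transport assumption. Finding the weakest such conditions that give polynomial rates is a natural next question.

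\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Write $\B(\rho)=\{z\in\mathbb C:|z|\le\rho\}$, let $dA$ denote area measure, and let $\dbar=(\partial_x+i\partial_y)/2$ for $z=x+iy$. We use Jensen's formula, the Borel--Carath\'eodory inequality and Hadamard's factorization theorem \citep{levin}. The last implies that two nonzero entire functions of order at most $\alpha$ with the same zeros, counted with multiplicity, have as their ratio the exponential of a polynomial of degree at most $\alpha$. We also use the Cauchy--Pompeiu formula \citep[Section~1.2]{horm}: if $\Phi$ is $C^1$ on a closed disc or rectangle $\Omega$ and $w$ is an interior point, then
\begin{equation}\label{e:cp}
\Phi(w)=\frac1{2\pi i}\oint_{\partial\Omega}\frac{\Phi(z)}{z-w}\,dz+\frac1\pi\int_\Omega\frac{\dbar\Phi(z)}{w-z}\,dA(z).
\end{equation}

\section{Proofs of the identification results}

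We drop the index $r$ while working in one group. For real $s$, the function $F(\cdot,s)$ is entire by the theorems of Fubini and Morera; the mean value inequality supplies an integrable local majorant of $|k|$. For bounded measurable $\varphi$,
\begin{equation}\label{e:cf}
E\{e^{isY}\varphi(W)\}=\int\varphi(x)\,b(x)\chi(x,s)e^{isg(x)}F(x,s)\,dx .
\end{equation}
The factor $b\chi$ is real, by symmetry of the noise. For two structures define
\begin{equation}\label{e:u}
\Delta=g-\tilde g,\qquad u(z,s)=F(z,s)\tilde F(z,-s).
\end{equation}
For real $x$ and $s$, the complex conjugate of $F(x,s)$ is $F(x,-s)$, and that of $u(x,s)$ is $u(x,-s)$.

\begin{proof}[Proof of Lemma~\ref{l:one}]
Let $c(x,s)=b(x)\chi(x,s)e^{isg(x)}F(x,s)$. By \eqref{e:cf} and continuity in $s$, we have $c(x,s)=\tilde c(x,s)$ for all $s$, outside a null set of $x$ that we discard. If $c(x,s)\ne0$, then $c\,\overline{\tilde c}$ is real and nonzero, and hence so is $e^{is\Delta(x)}u(x,s)$. At such points
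\begin{equation}\label{e:H}
e^{2is\Delta(x)}=H_s(x),\qquad H_s(z)=u(z,-s)/u(z,s).
\end{equation}
Since $c(x,0)=f(x)$, the sets $S_\tau=\{x:c(x,s)\neq0\text{ for all }|s|\le\tau\}$ increase to $\{f>0\}$ as $\tau\downarrow0$. Fix $\tau>0$ such that $S_\tau$ has positive measure.

For every integer $N\ge1$, \eqref{e:H} gives $H_\tau=(H_{\tau/N})^N$ on $S_\tau$, and therefore as meromorphic functions. The multiplicity of any zero or pole of $H_\tau$ is divisible by every $N$, so there are none. By Hadamard's theorem, $H_\tau=\exp(2i\tau\ell)$ for a polynomial $\ell$ of degree at most $\alpha$. It has real coefficients because $|H_\tau|=1$ on the real line. Each $H_{\tau/N}$ is then a constant multiple of $\exp(2i\tau\ell/N)$, so $\exp\{2i\tau(\Delta-\ell)/N\}$ is constant on $S_\tau$. The difference between two values of $\Delta-\ell$ on $S_\tau$ thus lies in $(\pi N/\tau)\mathbb Z$ for every $N$, and must be zero. Hence $\Delta$ is a polynomial of degree at most $\alpha$ on $S_\tau$. The polynomials obtained for smaller $\tau$ agree on a set of positive measure, so they coincide. This proves the first claim. We now write $\ell$ for this common polynomial.

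Suppose that $\ell$ has degree exactly $\alpha$, with leading coefficient $a\ne0$. If $s$ is as in \eqref{e:band}, then \eqref{e:H} holds on a set of positive measure. Therefore $u(\cdot,s)\not\equiv0$ and $u(z,-s)=e^{2is\ell(z)}u(z,s)$ on $\mathbb C$. With a common $K$ for the two structures, the growth bounds on $u(z,s)$ and $u(z,-s)$ give
\[
\log|u(z,s)|\le2K(1+|z|^\alpha)+\min\{0,2s\im\ell(z)\}.
\]
The mean of the right side over $|z|=\rho$ is $\{2K-2|sa|/\pi+o(1)\}\rho^\alpha$. For large $|s|$ this tends to $-\infty$ as $\rho\to\infty$. By Jensen's formula, the circular means of $\log|u(\cdot,s)|$ are finite and nondecreasing, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:id}]
Take two structures with the same observed law. They share $\delta=E(X\mid Z=1,R=1)-E(X\mid Z=0,R=1)$, and hence $f_r$ and $N_r$. In group $r$ we have $M_r(t)=E[\{Y-g_r(W)\}e^{tW}]$, so, as formal series,
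\begin{equation}\label{e:formal}
\tilde M_r(t)-M_r(t)=E\{\Delta_r(W)e^{tW}\mid R=r\}.
\end{equation}
By Lemma~\ref{l:one}, $\Delta_1$ equals a polynomial $\ell$ almost everywhere on $\{f_1>0\}$. By \eqref{e:shift} and the overlap condition, $\ell(w+\delta)=\ell(w)$ on a set of positive measure, so $\ell$ is constant. The constant term of \eqref{e:formal} gives $\ell=0$. Thus $\tilde M_1=M_1$.

By Assumption~\ref{a:eq}, $\tilde M_0$ and $M_0$ now agree through order $t^m$. By \eqref{e:formal}, $\Delta_0$ is orthogonal in $L^2(f_0)$ to all polynomials of degree at most $m$. Lemma~\ref{l:one} shows that $\Delta_0$ is itself such a polynomial, so it vanishes.
\end{proof}

\section{Two lemmas on entire functions}

The first lemma is a standard minimum modulus estimate, in the form that we need.

\begin{lemma}\label{l:min}
There is an absolute constant $C$ with the following property. Let $h$ be entire, with $|h|\le e^\Lambda$ on $\B(4\rho)$ and $|h(0)|\ge e^{-\Lambda}$, where $\Lambda\ge1$. Then there are points $a_1,\ldots,a_N\in\B(3\rho)$, with $N\le C\Lambda$, such that
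\begin{equation}\label{e:min1}
|h(z)|\ge e^{-C\Lambda}\prod_{i=1}^N\frac{|z-a_i|}{4\rho},\qquad z\in\B(\rho).
\end{equation}
If $\xi$ is uniform on $\B(\rho)$, then for $t\ge0$,
\begin{equation}\label{e:min2}
\Pr\{|h(\xi)|\le e^{-t}\}\le Ce^{-t/(C\Lambda)},\qquad
\big\{E|h'(\xi)/h(\xi)|^{3/2}\big\}^{2/3}\le C\Lambda/\rho.
\end{equation}
\end{lemma}

\begin{proof}
Rescale so that $\rho=1$. Let the $a_i$ be the zeros of $h$ in $|z|<3$, with multiplicity. Jensen's formula gives $N\le2\Lambda/\log(4/3)\le7\Lambda$. On $|z|<3$ write $h=e^v\prod_iB_i$, where $B_i(z)=3(z-a_i)/(9-\bar a_iz)$. Since $|B_i|=1$ on $|z|=3$ and $|B_i(0)|\le1$, we have $\re v\le\Lambda$ and $\re v(0)\ge-\Lambda$. The Borel--Carath\'eodory and Cauchy inequalities give $|\re v|+|v'|\le C\Lambda$ on $\B(1)$. On that disc,
\[
|B_i(z)|\ge|z-a_i|/4,\qquad |B_i'(z)/B_i(z)|\le|z-a_i|^{-1}+1/2.
\]
This proves \eqref{e:min1}. Since $E|\xi-a|^{-3/2}$ is bounded uniformly in $a$, Minkowski's inequality gives the second bound in \eqref{e:min2}. With $N_1=\lceil7\Lambda\rceil$, the inequality of arithmetic and geometric means gives
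\[
|h(\xi)|^{-1/N_1}\le C\Big(1+N_1^{-1}\sum_i|\xi-a_i|^{-1}\Big).
\]
The right side has bounded mean, and Markov's inequality gives the first bound.
\end{proof}

\begin{lemma}\label{l:prop}
There is an absolute $\theta\in(0,1)$ such that, if $h$ is entire, $|h|\le M$ on $\B(8\rho)$ and $|h|\le\epsilon$ on $[-\rho,\rho]$, then $|h|\le\epsilon^\theta M^{1-\theta}$ on $\B(4\rho)$.
\end{lemma}

\begin{proof}
We may assume $\rho=1$ and $\epsilon\le M$. Let $\omega$ be the harmonic function on $\{|z|<8\}\setminus[-1,1]$ with boundary values one on the segment and zero on the circle. It extends continuously to the segment and has a positive minimum $\theta$ on $\B(4)$. The maximum principle gives $\log|h|\le\omega\log\epsilon+(1-\omega)\log M$. This is the classical two-constants argument.
\end{proof}

\section{Proof of Theorem~\ref{t:stab}}

In this section, $c$ and $C$ are positive constants that may change between appearances. They depend only on $K$, except as shown by subscripts. For a parameter $T\ge1$, write
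\[
a\approx b\quad\text{if}\quad|a-b|\le\eta^ce^{CT^2},
\]
uniformly over the stated range of the variables. This relation survives multiplication by quantities bounded by $e^{CT^2}$. Only finitely many pairs $(c,C)$ occur in it below. We take
\begin{equation}\label{e:T}
T=c_0\sqrt{\log(1/\eta)},
\end{equation}
where $c_0=c_0(K)$ is chosen last, so small that all these errors are at most $e^{-T^2}$. Since $\|\Delta_r\|_r\le C$ always holds, we may assume that $T$ exceeds any given constant depending on $K$ and $m$. We keep the notation \eqref{e:u}.

\subsection{Approximate identities on the real line}

Assumption~\ref{a:reg}(iv) and Fatou's lemma give $E\varepsilon_x^2\le2K$, so $X$ and $Y$ have second moments at most $C$. Truncation at level $\eta^{-1/2}$ gives $|\delta-\tilde\delta|\le C\eta^{1/2}$. In the target population and in each arm of the IV, the two laws of $(W,Y)$ are therefore within $C\eta^{1/2}$ in $\dbl$.

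Let $\psi(w,y)$ be locally Lipschitz, with $|\psi|+|\nabla\psi|\le B(1+|y|)e^{2T|w|}$ almost everywhere. In each of these three pairs of laws,
\begin{equation}\label{e:comp}
|E\psi(W,Y)-\tilde E\psi(W,Y)|\le B\eta^{c_1}e^{CT^2}
\end{equation}
for some $c_1=c_1(K)>0$. To see this, put $w_0=\sqrt{\log(1/\eta)}$ and $y_0=\eta^{-1/8}$. Multiply $\psi$ by a $1$-Lipschitz cutoff that equals one on $\{|w|\le w_0,|y|\le y_0\}$ and vanishes at distance one from this set. Since $2Tw_0\le8T^2+w_0^2/8$, the product has supremum and Lipschitz constant at most $B\eta^{-1/4}e^{CT^2}$. Its two expectations thus differ by at most $B\eta^{1/4}e^{CT^2}$. By H\"older's inequality with exponents $2,4,4$, the remainder contributes at most $Be^{CT^2}\{\Pr(|W|>w_0)+\Pr(|Y|>y_0)\}^{1/4}$ under either structure. This proves \eqref{e:comp}.

\begin{lemma}\label{l:real}
For $x,s\in[-4T,4T]$, in each group,
\begin{equation}\label{e:phase}
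e^{is\Delta(x)}u(x,s)\approx e^{-is\Delta(x)}u(x,-s).
\end{equation}
Moreover, $\Delta_1(x)\approx\Delta_1(x')$ whenever $x,x'\in[-4T,4T]$ and $x-x'\in\delta\mathbb Z$.
\end{lemma}

\begin{proof}
Let $h=\eta^{c_1/3}$ and $\varphi(w)=(1-|w-x|/h)_+$. On the support of $\varphi$, Assumption~\ref{a:reg} places $b=f/F(\cdot,0)$ and $\chi(\cdot,s)$ between $e^{-CT^2}$ and $e^{CT^2}$. The real number $a=h^{-1}\int\varphi(w)b(w)\chi(w,s)\,dw$ obeys bounds of the same form. By Cauchy's inequality, $e^{isg(w)}F(w,s)$ has Lipschitz constant at most $e^{CT^2}$ there. So \eqref{e:cf} gives
\[
h^{-1}E\{e^{isY}\varphi(W)\}\approx a\,e^{isg(x)}F(x,s).
\]
Applying \eqref{e:comp} with $B=CT/h^2$ gives $ae^{isg(x)}F(x,s)\approx\tilde ae^{is\tilde g(x)}\tilde F(x,s)$. Multiply by the conjugate of $e^{is\tilde g(x)}\tilde F(x,s)$, take imaginary parts, and divide by $a$. The result is \eqref{e:phase}.

In the auxiliary population, \eqref{e:shift} gives
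\[
E\{Y\varphi(W)\mid Z=1\}-E\{Y\varphi(W)\mid Z=0\}=E\varphi(W)\,\{g_1(x+\delta)-g_1(x)+O(h)\}.
\]
The last factor is bounded, and $E\varphi(W)\ge he^{-CT^2}$. Apply \eqref{e:comp} to the three expectations and use $\delta\approx\tilde\delta$. This yields $\Delta_1(x+\delta)\approx\Delta_1(x)$. Adding at most $CT$ such relations completes the proof.
\end{proof}

\subsection{Extension to the complex plane}

Fix a group. By Assumption~\ref{a:reg}(iii), $u$ is entire on $\mathbb C^2$, with $|u(z,s)|\le\exp\{C(1+|z|^2+|s|^2)\}$. Put $v(z,s)=u(z,-s)$ and
\[
Q=uv,\qquad V=\frac{u\,\partial_sv-v\,\partial_su}{2i},\qquad q(z)=Q(z,0),\qquad p(z)=V(z,0),\qquad D=p/q.
\]
The entire functions $Q,V,q,p$ satisfy growth bounds of the same form as $u$, and
\begin{equation}\label{e:qlow}
q(x)\ge\exp\{-C(1+x^2)\},\qquad x\in\mathbb R.
\end{equation}
Fix $\lambda=\lambda(K)\ge1$ so large that $q(x)\ge e^{-\lambda T^2}$ on $[-2T,2T]$. One further lower bound on $\lambda$, depending only on $K$, is imposed in the proof of Lemma~\ref{l:per}. Let
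\[
\mathcal G=\{z\in\B(2T):|q(z)|\ge e^{-2\lambda T^2}\}.
\]

\begin{lemma}\label{l:ext}
We have $D(x)\approx\Delta(x)$ on $[-4T,4T]$, and $|D(z)|\le CT$ on $\mathcal G$.
\end{lemma}

\begin{proof}
Fix $x\in[-4T,4T]$, and put $a(s)=e^{is\Delta(x)}u(x,s)$ and $b(s)=e^{-is\Delta(x)}v(x,s)$. Since $|\Delta(x)|\le CT$, these entire functions of $s$ are bounded by $e^{CT^2}$ on $\B(8T)$. By \eqref{e:phase}, Lemma~\ref{l:prop} and Cauchy's inequality, $a\approx b$ and $a'\approx b'$ on $\B(T)$. Now $a'b-ab'=2i\{\Delta(x)Q-V\}$, so
\[
\Delta(x)Q(x,s)\approx V(x,s),\qquad s\in\B(T).
\]
Taking $s=0$ and using \eqref{e:qlow} proves the first claim. Eliminating $\Delta(x)$ gives $p(x)Q(x,s)\approx q(x)V(x,s)$. Both sides are entire in $x$, so Lemma~\ref{l:prop} gives
\begin{equation}\label{e:J}
p(z)Q(z,s)\approx q(z)V(z,s),\qquad z\in\B(2T),\ s\in\B(T).
\end{equation}

Fix $z\in\mathcal G$, so that $|u(z,0)|\ge e^{-\lambda T^2}$. Apply Lemma~\ref{l:min} to $u(z,\cdot)$ and to $v(z,\cdot)$, with $\rho=T$ and $\Lambda=CT^2$. By \eqref{e:min2}, Markov's inequality and a union bound, there is an $s\in\B(T)$ at which
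\[
|u|,\,|v|\ge e^{-CT^2},\qquad|\partial_su/u|,\,|\partial_sv/v|\le CT.
\]
At this point $|V/Q|\le CT$. Dividing \eqref{e:J} by $qQ$ gives $D(z)\approx V(z,s)/Q(z,s)$, which proves the second claim.
\end{proof}

The function $D$ may have many poles, some close to the origin. We remove them with a cutoff that varies on the scale of $\log|q|$. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Define
\[
\Psi(z)=\vartheta\Big(\frac{|z|}T\Big)\,\vartheta\Big(\frac{-\log|q(z)|}{\lambda T^2}\Big),
\]
with $\Psi=0$ at the zeros of $q$. Then $\Psi$ is smooth, is supported in $\mathcal G$, and equals one on $[-T,T]$. With $\mathcal E=\{z\in\B(2T):|q(z)|\le e^{-\lambda T^2}\}$,
\[
|\nabla\Psi(z)|\le CT^{-1}1(T\le|z|\le2T)+CT^{-2}|q'(z)/q(z)|\,1(z\in\mathcal E).
\]
For each $\rho\in[1,2T]$, Lemma~\ref{l:min} applies to $q$ with $\Lambda=C\rho^2$. It shows that $\mathcal E$ fills a fraction at most $C\exp(-cT^2/\rho^2)$ of $\B(\rho)$. The second bound in \eqref{e:min2} and H\"older's inequality then give
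\begin{equation}\label{e:grad}
\int_{\B(\rho)}|\nabla\Psi|\,dA\le C\rho^3T^{-2}\exp(-cT^2/\rho^2)\quad(1\le\rho\le2T),\qquad
\|\nabla\Psi\|_{L^{3/2}(\mathbb C)}\le CT^{1/3}.
\end{equation}

\subsection{Polynomial approximation}

\begin{lemma}\label{l:poly}
In each group $r$ there are real numbers $\ell_j$ with $|\ell_j|\le CT^{2-j/2}$ for all $j\ge0$, such that the polynomials $\ell^{(N)}(x)=\sum_{j\le N}\ell_jx^j$ satisfy
\begin{itemize}
\item[(a)] $\|\Delta_r-\ell^{(m)}\|_r\le C_mT^{-m}$ for each fixed finite $m$;
\item[(b)] $\|\Delta_r-\ell^{(\lfloor\gamma T\rfloor)}\|_r\le C_\gamma e^{-c_\gamma T}$ for each fixed $\gamma\in(0,1/(2K)]$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\Psi D$ is smooth with compact support. Put $H=\pi^{-1}\dbar(\Psi D)=\pi^{-1}D\,\dbar\Psi$. By \eqref{e:cp}, Lemma~\ref{l:ext} and \eqref{e:grad}, for $x\in[-T,T]$ and $1\le\rho\le2T$,
\begin{equation}\label{e:rep}
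\Delta(x)\approx\int\frac{H(z)}{x-z}\,dA(z),\qquad
\int_{\B(\rho)}|H|\,dA\le C\rho^3T^{-1}\exp(-cT^2/\rho^2).
\end{equation}
Let $|x|\le\epsilon\sqrt T$, where $\epsilon=\epsilon(K)\le1/2$ will be small. Split the first integral at $|z|=\sqrt T$.

On $\B(\sqrt T)$, $H$ vanishes outside $\mathcal E$. Within distance one of $x$ we have $|q'|\le\exp\{C(1+x^2)\}$. Together with \eqref{e:qlow}, this shows that $x$ is at distance at least $\exp\{-C(1+x^2)\}$ from $\mathcal E$ when $T$ is large. The inner part of the integral is therefore at most $C\sqrt T\exp(-cT+C\epsilon^2T)$. We fix $\epsilon$ so that this is at most $Ce^{-cT}$.

The outer part equals $\sum_j\ell_jx^j$, where $\ell_j=-\int_{|z|>\sqrt T}H(z)z^{-j-1}\,dA$. We replace each $\ell_j$ by its real part, since $\Delta$ is real. The bound on $|\ell_j|$ follows from $\int|H|\,dA\le CT^2$. As $|x/z|\le1/2$ in the outer part, for every $N$,
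\begin{equation}\label{e:rem}
|\Delta(x)-\ell^{(N)}(x)|\le Ce^{-cT}+2|x|^{N+1}\int_{|z|>\sqrt T}|H(z)|\,|z|^{-N-2}\,dA .
\end{equation}
For $N=\lfloor\gamma T\rfloor$, the last term is at most $CT^22^{-N}$. For $N=m$, apply \eqref{e:rep} to the annuli $\rho_k/2<|z|\le\rho_k$ with $\rho_k=2^{1-k}T\ge\sqrt T$. The integral in \eqref{e:rem} is then at most
\[
C_m\sum_{k\ge0}\rho_k^{1-m}T^{-1}\exp(-cT^2/\rho_k^2)\le C_mT^{-m}\sum_{k\ge0}2^{k(m-1)}\exp(-c4^k)\le C_mT^{-m}.
\]
Since $f$ has Gaussian tails, these estimates give (a) and (b) for the part of the norm over $|x|\le\epsilon\sqrt T$.

In both cases $N\le T/(2K)$ for large $T$. Hence, for all real $x$,
\[
|\ell^{(N)}(x)|^2\le CT^6\max(1,x^2/T)^N\le CT^6\exp\{x^2/(2K)\}.
\]
Also $|\Delta(x)|\le C(1+|x|)$ and $f(x)\le Ke^{-x^2/K}$. So the region $|x|>\epsilon\sqrt T$ contributes at most $Ce^{-cT}$.
\end{proof}

\subsection{The auxiliary curve}

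\begin{lemma}\label{l:per}
We have $\|\Delta_1\|_1\le Ce^{-cT}$.
\end{lemma}

\begin{proof}
Work in group $1$. Only the lattice $\delta\mathbb Z$ matters, so assume $\delta>0$. For integers $j$ with $|j\delta|\le4T$, Lemmas~\ref{l:real} and~\ref{l:ext} give
\[
p(z+j\delta/2)\,q(z-j\delta/2)\approx p(z-j\delta/2)\,q(z+j\delta/2)
\]
on $[-T,T]$. By Lemma~\ref{l:prop} this extends to $\B(2T)$. Consequently,
\begin{equation}\label{e:Dper}
D(z)\approx D(z')\qquad\text{if }z,z'\in\mathcal G\text{ and }z-z'\in\delta\mathbb Z.
\end{equation}

\emph{Step 1: a periodic extension.} Let $\sigma(t)=(1+t^2)/2$ on $[0,1]$ and $\sigma(t)=t$ for $t\ge1$. Put
\[
S(z)=\sum_{j\in\mathbb Z}\Psi(z+j\delta),\qquad
\nu_j(z)=\frac{\Psi(z+j\delta)}{\sigma\{S(z)\}},\qquad
D^*(z)=\sum_j\nu_j(z)D(z+j\delta),
\]
and $\Gamma(z)=\sum_j|\nabla\Psi(z+j\delta)|$. The function $D^*$ is $C^1$, has period $\delta$, and vanishes for $|\im z|\ge2T$. We have $\dbar D^*=\sum_jD(z+j\delta)\,\dbar\nu_j$ and $\sum_j|\nabla\nu_j|\le4\Gamma$. Where $S\ge1$, we also have $\sum_j\nu_j=1$ and $\sum_j\nabla\nu_j=0$. So Lemma~\ref{l:ext} and \eqref{e:Dper} give
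\begin{equation}\label{e:dstar}
|\dbar D^*|\le CT\,\Gamma\ \text{ everywhere},\qquad|\dbar D^*|\le4e^{-T^2}\Gamma\ \text{ where }S\ge1.
\end{equation}
On $[-T,T]$ we have $S\ge1$, and hence $D^*\approx\Delta_1$ there.

\emph{Step 2: the set where $S<1$ is small.} Let
\[
\mathcal N=\{z:0\le\re z\le\delta,\ |\im z|\le T/2,\ S(z)<1\},\qquad J=\lfloor T/(2\delta)\rfloor.
\]
For $z\in\mathcal N$ and $0\le j<J$, the point $z+j\delta$ lies in $\B(T)$ and has $\Psi(z+j\delta)<1$. Thus $|q(z+j\delta)|\le e^{-\lambda T^2}$. Let $a_1,\ldots,a_N$, with $N\le CT^2$, be the points that Lemma~\ref{l:min} gives for $q$ and $\rho=T$. Let $d_i$ be the distance from $z-a_i$ to $\delta\mathbb Z$. Among the $J$ points $z+j\delta$, the nearest to $a_i$ is at distance at least $d_i$, and the $(l+1)$th nearest is at distance at least $l\delta/2$. Therefore
\[
\prod_{j=0}^{J-1}\frac{|z+j\delta-a_i|}{4T}\ge\frac{d_i\,(J-1)!\,(\delta/2)^{J-1}}{(4T)^J}\ge d_i\,e^{-CT}.
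\]
Multiplying \eqref{e:min1} over the $J$ points gives
\[
e^{-\lambda JT^2}\ge e^{-C_2T^3}\prod_id_i ,
\]
where $C_2$ depends on $K$ but not on $\lambda$. We have $J\ge T/(4K)$, and we require $\lambda\ge4K(C_2+1)$. Then $\prod_id_i\le e^{-T^3}$, so some $d_i$ is at most $e^{-cT}$. It follows that $(\mathcal N+\delta\mathbb Z)\cap\B(2T)$ is covered by $CT^3$ discs of radius $e^{-cT}$. By H\"older's inequality and \eqref{e:grad},
\[
\int_{\mathcal N}\Gamma\,dA=\int_{\mathcal N+\delta\mathbb Z}|\nabla\Psi|\,dA\le Ce^{-cT}.
\]
The integral of $\Gamma$ over the whole strip $0\le\re z\le\delta$ is $\int|\nabla\Psi|\,dA\le CT$.

\emph{Step 3: Fourier coefficients.} For an integer $k\ge1$, Green's theorem and periodicity give
\[
\int_0^\delta D^*(x)e^{2\pi ikx/\delta}\,dx=2i\int_{0\le\re z\le\delta,\ \im z\ge0}\dbar D^*(z)\,e^{2\pi ikz/\delta}\,dA .
\]
The exponential has modulus at most one on this domain, and at most $e^{-\pi T/K}$ where $\im z\ge T/2$. By \eqref{e:dstar} and Step~2, the right side has modulus at most $Ce^{-cT}$, uniformly in $k$. The lower half-plane gives the same bound for $k\le-1$.

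The Fej\'er mean of $D^*$ of order $N'$ therefore differs from a constant by at most $CN'e^{-cT}$. On $[-T/2,T/2]$ it differs from $\Delta_1$ by at most $e^{-T^2}+C(\log N')/N'$, because $\Delta_1$ is Lipschitz and $D^*\approx\Delta_1$ on $[-T,T]$. Taking $N'=\lceil e^{cT/2}\rceil$, and then decreasing $c$, gives $|\Delta_1(x)-\Delta_1(0)|\le Ce^{-cT}$ on $[-T/2,T/2]$. The Gaussian tails of $f_1$ now give $\|\Delta_1-\Delta_1(0)\|_1\le Ce^{-cT}$. Finally, \eqref{e:comp} with $\psi=y-\tilde g_1(w)$ gives $E\Delta_1(W)\approx0$, so $|\Delta_1(0)|\le Ce^{-cT}$ as well.
\end{proof}

\subsection{Transport to the target population}

Put $L_r(t)=E\{\Delta_r(W)e^{tW}\mid R=r\}$. The functions $L_r,M_r,N_r$ are entire and bounded by $Ce^{C|t|^2}$. By Lemma~\ref{l:per} and the Cauchy--Schwarz inequality, $|L_1(t)|\le Ce^{-c_3T+C|t|^2}$ for some $c_3=c_3(K)>0$. For $|t|\le T$, \eqref{e:comp} with $\psi=e^{tw}$ and with $\psi=\{y-\tilde g_r(w)\}e^{tw}$ gives $\tilde N_r\approx N_r$ and $\tilde M_r\approx M_r+L_r$. Let $\Xi=M_0N_1-M_1N_0$. Then $\tilde\Xi-\Xi\approx L_0N_1-L_1N_0$, and so
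\begin{equation}\label{e:xi}
|L_0(t)N_1(t)-\{\tilde\Xi(t)-\Xi(t)\}|\le Ce^{-c_3T+C|t|^2},\qquad|t|\le T.
\end{equation}
By Assumption~\ref{a:eq}, the Taylor coefficients of $\Xi$ and $\tilde\Xi$ vanish through order $m$. Put $\mu_j=E\{\Delta_0(W)W^j\mid R=0\}=L_0^{(j)}(0)$. With the polynomials of Lemma~\ref{l:poly} for group $0$,
\begin{equation}\label{e:last}
\|\Delta_0\|_0^2\le\|\Delta_0\|_0\,\|\Delta_0-\ell^{(N)}\|_0+\sum_{j\le N}|\ell_j\mu_j|.
\end{equation}

Suppose that $m<\infty$. By \eqref{e:xi} and Cauchy's inequality on $|t|=1$, the Taylor coefficients of $L_0N_1$ through order $m$ have modulus at most $Ce^{-c_3T}$. Since $N_1(0)=1$ and the coefficients of $N_1$ are bounded, induction gives $|\mu_j|\le C_me^{-c_3T}$ for $j\le m$. Lemma~\ref{l:poly}(a) and \eqref{e:last} with $N=m$ then give $\|\Delta_0\|_0\le C_mT^{-m}$.

Suppose that $m=\infty$, so that $\Xi=\tilde\Xi=0$. For real $t$, Jensen's inequality gives $N_1(t)\ge e^{-C|t|}$. If $\gamma=\gamma(K)\le1/(2K)$ is small, \eqref{e:xi} gives $|L_0(t)|\le Ce^{-c_3T/2}$ for real $|t|\le\gamma\sqrt T$. By Lemma~\ref{l:prop},
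\[
|L_0(t)|\le C\exp(-\theta c_3T/2+C\gamma^2T)\le Ce^{-cT},\qquad t\in\B(\gamma\sqrt T),
\]
after decreasing $\gamma$ if necessary. Cauchy's inequality gives $|\mu_j|\le Cj!\,(\gamma\sqrt T)^{-j}e^{-cT}$. For $j\le\gamma T$ it follows that
\[
|\ell_j\mu_j|\le CT^2\,j!\,(\gamma T)^{-j}e^{-cT}\le CT^2e^{-cT}.
\]
Lemma~\ref{l:poly}(b) and \eqref{e:last} with $N=\lfloor\gamma T\rfloor$ give $\|\Delta_0\|_0\le Ce^{-cT}$. Together with Lemma~\ref{l:per} and \eqref{e:T}, this proves Theorem~\ref{t:stab}. \qed

\section{Proof of Theorem~\ref{t:rate}}

\subsection{Upper bounds}

Partition $[-M,M]^2$ into cells of side at most $h$, separately for each value of $Z$ in the auxiliary sample. The second moments of $(X,Y)$ are bounded, so the Cauchy--Schwarz and Chebyshev inequalities give
\[
E\,\dbl(P_n,P)\le C\{h+M/(h\sqrt n)+M^{-2}\}.
\]
With $h=n^{-1/5}$ and $M=n^{1/10}$, the right side is $Cn^{-1/5}$. Hence $\dbl(P_n,P)\le n^{-1/10}$, except with probability $Cn^{-1/10}$. On that event the observed law of the selected structure is within $3n^{-1/10}$ of $P$, and Theorem~\ref{t:stab} applies. On the complement the loss is at most $C$. All the upper bounds follow.

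\subsection{Reduction for the lower bounds}

Let $\phi$ be the standard normal density. We use structures with $U=(A,\zeta)$ and $W=A+G$, where $G$ is standard normal and independent of $U$. We take $\delta=1$, $\Pr(Z=1\mid R=1)=1/2$, and $\varepsilon_x=\varepsilon$ standard normal. Then $b_r=1$ and $k_r(z,U)=\phi(z-A)$, whose modulus is at most $e^{|z|^2/2}$. If
\begin{equation}\label{e:subg}
E\exp\{c(A^2+\zeta^2)\}\le C
\end{equation}
with absolute constants, then Assumption~\ref{a:reg}(ii)--(iv) holds for an absolute $K_0$.

In the \emph{null structure}, $A$ and $\zeta$ are independent standard normal variables in both populations, and $g_0=g_1=0$. All its mixed cumulants vanish, so it lies in every $\calM_m$. For a function $p$, let $\pi_p$ be the null density of $(W,\zeta+p(W))$:
\[
\pi_p(w,v)=(4\pi)^{-1/2}e^{-w^2/4}\phi\{v-p(w)\}.
\]
We shall construct $(A,\zeta^*)$ so that $(A+G,\zeta^*)$ has density very close to $\pi_p$. The curve $-p$ then nearly reproduces the null data.

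Suppose that two structures have observed laws within $o(1/n)$ in total variation. The laws of the full samples are then within $o(1)$. Since $f_r\ge c$ on $[-1,1]$, the triangle inequality shows that the sum of the two risks of any estimator is at least $c\{1-o(1)\}\|g_r-\tilde g_r\|_{L^2[-1,1]}$. This is Le Cam's two-point argument.

\subsection{Lower bound for finite order}

In this subsection $T$ is a large parameter, and unsubscripted constants are absolute. Let $h$ be the monic polynomial of degree $m+1$ that is orthogonal under $N(0,2)$ to all polynomials of lower degree. Put $p=\gamma T^{-m}h$, with $\gamma=\gamma(m)>0$ so small that, for all $T\ge1$ and $z\in\B(3T)$,
\[
|p(0)|\le1,\qquad|p(z)|\le T/2,\qquad|p'(z)|\le1/100,\qquad|p''(z)|\le1/(1000T).
\]
For $|v|\le T$, define $\psi(z)=z^2/4-\{v-p(z)\}^2/2$, suppressing its dependence on $v$. Then
\begin{equation}\label{e:psi}
\pi_p(w,v)=(4\pi)^{-1/2}\phi(w)e^{\psi(w)},\qquad|\psi''-1/2|\le1/100\ \text{ on }\B(3T).
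\end{equation}

\emph{Step 1: a positive inversion formula.} We write $e^\psi$, up to a small relative error, as the Laplace transform of a positive measure. The contours pass through saddle points, as in \citet{daniels}. For $|x|\le2T$, let
\[
I(x)=\frac1{2\pi}\int_{-T}^T\exp\{\psi(x+iy)-\psi(x)-iy\psi'(x)\}\,dy .
\]
This is real because $\psi$ has real coefficients. By \eqref{e:psi}, the exponent is within $y^2/200$ of $-y^2/4$. The integrand is therefore within $e^{-y^2/4}(e^{y^2/200}-1)$ of $e^{-y^2/4}$, and the integral of this error over $\mathbb R$ is below $0.04$. So $1/4\le I(x)\le1$ for large $T$.

Fix $w\in[-T,T]$. On the rectangle $\{z=x+iy:|x|\le2T,\ |y|\le T\}$, put
\[
\Phi(z)=\exp\{\psi(z)+\psi'(x)(w-z)\}.
\]
Then $\Phi(w)=e^{\psi(w)}$ and $\dbar\Phi(z)=\psi''(x)(w-z)\Phi(z)/2$. Expanding both $\psi(z)$ and $\psi(w)$ about $x$ gives $|\Phi(z)|\le\exp\{\psi(w)-|z-w|^2/5\}$. On the boundary of the rectangle, $|z-w|\ge T$. Hence \eqref{e:cp} gives
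\begin{equation}\label{e:inv}
\int_{-2T}^{2T}\exp\{\psi(x)+\psi'(x)(w-x)\}I(x)\psi''(x)\,dx=e^{\psi(w)}\{1+O(e^{-T^2/5})\}.
\end{equation}

\emph{Step 2: the confounder.} Put $a=\psi'(x)$. On $\{|x|\le2T,\ |v|\le T\}$, consider the positive density
\[
(4\pi)^{-1/2}\exp\{\psi(x)-ax+a^2/2\}\,I(x)\psi''(x),
\]
and let $\Pi$ be the image of this measure under $(x,v)\mapsto(a,v)$. With $\beta=v-p(x)$, we have $a=x/2+\beta p'(x)$, and the exponent equals
\[
-x^2/4-\beta^2/2+\{x/2-\beta p'(x)\}^2/2\le-(x^2+\beta^2)/9.
\]
Also $|a|+|v|\le C(1+|x|+|\beta|)$, and the map $(x,v)\mapsto(x,\beta)$ preserves area. Therefore $\int\exp\{c(a^2+v^2)\}\,d\Pi\le C$. Moreover, $|a|\le2T$ on the support of $\Pi$.

Convolve $\Pi$ with $\phi$ in its first coordinate. Since $\phi(w-a)=\phi(w)e^{aw-a^2/2}$, \eqref{e:psi} and \eqref{e:inv} show that the result has density $\pi_p(w,v)\{1+O(e^{-T^2/5})\}$ on $[-T,T]^2$. Both this measure and $\pi_p$ give mass $O(e^{-cT^2})$ to the complement of that square. Hence $\Pi$ has total mass $1+O(e^{-cT^2})$. Let $(A,\zeta^*)$ have the normalized law. It satisfies \eqref{e:subg}, and the law of $(A+G,\zeta^*)$ is within $Ce^{-cT^2}$ of $\pi_p$ in total variation.

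\emph{Step 3: exact equi-confounding.} By the choice of $h$, $\int vw^j\pi_p(w,v)\,dw\,dv=0$ for $j\le m$. Moments of each fixed order are bounded uniformly in $T$ under both laws. The Cauchy--Schwarz inequality thus gives $|E(\zeta^*W^j)|\le C_me^{-cT^2}$ for $j\le m$, where $W=A+G$. Since $E(W^j\mid A,\zeta^*)$ is a fixed monic polynomial in $A$ of degree $j$, the same bound holds for $E(\zeta^*A^j)$. Likewise, the moments of $A$ converge to those of $N(0,1)$ as $T\to\infty$, so the Gram matrix of $1,A,\ldots,A^m$ has a bounded inverse.

Let $\ell(A)$ be the least squares projection of $\zeta^*$ on $1,A,\ldots,A^m$. The preceding bounds and $|A|\le2T$ give $|\ell(A)|\le C_mT^me^{-cT^2}$. Put $\tilde\zeta=\zeta^*-\ell(A)$. Then $E(\tilde\zeta W^j)=0$ for $j\le m$, and $(A,\tilde\zeta)$ satisfies \eqref{e:subg} for large $T$.

The alternative structure has the null auxiliary population. Its target population has confounder $(A,\tilde\zeta)$ and curve $\tilde g_0=-p$ on $[-T,T]$, extended continuously by constants. Its first $m$ mixed cumulants vanish in both populations, so it lies in $\calM_m$. Because $\varepsilon$ is standard normal, replacing $\zeta^*$ by $\tilde\zeta$ changes the law of $(W,Y)$ by at most $\sup|\ell(A)|$ in total variation. The observed laws of the null and the alternative are therefore within $C_me^{-c_4T^2}$, for an absolute $c_4>0$. Take $T^2=2c_4^{-1}\log n$. The distance is then $O(n^{-2})$, while $\|\tilde g_0\|_{L^2[-1,1]}=c_mT^{-m}$. This proves the lower bound in (i). The auxiliary structure is the same under both hypotheses, so knowing it does not help.

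\subsection{Lower bound for infinite order and for the auxiliary curve}

Let $N=\lceil3\sqrt{\log n}\,\rceil$, $\gamma=e^{-41N}$ and $p(w)=\gamma\sin(2\pi w)$. Define the Hermite polynomials by $e^{tv-t^2/2}=\sum_k\mathrm{He}_k(v)t^k/k!$. Then
\[
\pi_p(w,v)=(4\pi)^{-1/2}e^{-w^2/4}\phi(v)\sum_{k\ge0}\frac{\gamma^k}{k!}\,\mathrm{He}_k(v)\sin^k(2\pi w).
\]
By orthogonality, the sum of the terms with $k>N$ has $L^1$ norm at most $(\sum_{k>N}\gamma^{2k}/k!)^{1/2}\le2\gamma^{N+1}$.

Under the null, $A$ given $W=w$ is $N(w/2,1/2)$, so $E(e^{2i\nu A+\nu^2}\mid W=w)=e^{i\nu w}$ for real $\nu$. The Fourier coefficients of $\sin^k(2\pi w)$ have absolute sum one and frequencies at most $2\pi k$. Hence there is a real function $t_k$ with
\[
E\{t_k(A)\mid W=w\}=\sin^k(2\pi w),\qquad|t_k|\le e^{4\pi^2k^2}.
\]
Consider the function
\[
\phi(a)\phi(v)\Big\{1+\sum_{k=1}^N\frac{\gamma^k}{k!}\,\mathrm{He}_k(v)\,t_k(a)\Big\}1(|v|\le N).
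\]
For $|v|\le N$, Cauchy's inequality on $|t|=1/N$ gives $|\mathrm{He}_k(v)|/k!\le5N^k$. The $k$th term in the braces thus has modulus at most $5(\gamma Ne^{4\pi^2N})^k$. Since $4\pi^2<40$, the expression in braces lies in $[1/2,3/2]$ for large $n$. The function is therefore nonnegative and at most $2\phi(a)\phi(v)$. Its convolution with $\phi$ in the first coordinate is the series for $\pi_p$ truncated at $k=N$ and restricted to $|v|\le N$. This is within $Ce^{-N^2/4}=O(n^{-9/4})$ of $\pi_p$ in $L^1$.

Normalize the function to a density of $(A,\zeta^*)$. In both populations, let the alternative have confounder $(A,\zeta^*-E\zeta^*)$ and curve $-p+E\zeta^*$. It satisfies \eqref{e:subg}, and all its mixed cumulants agree between the populations. It therefore lies in $\calM_\infty$, and so in every $\calM_m$. Since $p(W+Z)=p(W)$, its observed law is within $O(n^{-9/4})$ of the null law in the target population and in both arms of the IV. Each of its curves has $L^2[-1,1]$ norm at least $\gamma\ge\exp(-C\sqrt{\log n})$. This proves the lower bounds in (ii) and (iii). \qed

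\end{document}
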